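# On Robustness in Random Intersection Graphs with Arbitrary Set Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random intersection graph, each of $n$ nodes receives a random subset of a pool of $P$ objects, and nodes whose subsets intersect are joined. Zhao, Yağan and Gligor proved a zero–one law for $k$-robustness in the general model, for fixed $k$ and nearly equal set sizes of order at least $(\ln n)^3$. They left the exact probability open. We allow any pool size and any set sizes that are at least two. For every constant $c<1/(2-\ln 3)\approx1.109$, we show that with high probability $k$-robustness is equivalent to minimum degree at least $k$, simultaneously for all $k\le c\ln n$. The constant $1/(2-\ln3)$ is best possible. In the same range we derive the asymptotically exact probability of $k$-robustness. If smaller sets are also allowed and $\min\{n,P\}\to\infty$, then with high probability $k$-robustness and $k$-connectivity are equivalent for all $k\le\frac16\ln\min\{n,P\}$.

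## I. Introduction

### A. Background

Let $V$ be a set of $n$ nodes, and let $\mathbf x=(x_v)_{v\in V}$ be integers between $0$ and $P$. Each node $v$ independently receives a uniformly random $x_v$-subset $S_v$ of a pool of $P$ objects. Distinct nodes $u$ and $v$ are adjacent when $S_u\cap S_v\ne\emptyset$. We write $G(n,P,\mathbf x)$ for this graph.

Drawing the sizes as independent copies of a variable $X_n$ with distribution $\mathcal D_n$ gives the *general* random intersection graph $G(n,P_n,\mathcal D_n)$. The *uniform* graph $G_u(n,P_n,K_n)$ has $X_n=K_n$, and the *binomial* graph $G_b(n,P_n,p_n)$ has $X_n\sim\mathrm{Bin}(P_n,p_n)$. Estimates that are uniform in $\mathbf x$ pass to these models by conditioning on the sizes.

### B. Applications of Random Intersection Graphs

When the objects are cryptographic keys, the edges are the secure links of a sensor network under the Eschenauer–Gligor scheme [2]. Sensors have little memory, and its amount may differ greatly between devices [3]. Small and unequal set sizes are therefore of particular interest.

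### C. Problem Formulation

**Definition 1 ($k$-Connectivity).** A graph with more than $k$ nodes is *$k$-connected* if deleting fewer than $k$ nodes never disconnects it.

**Definition 2 ($k$-Robustness [4]).** Given $k$, call a nonempty node set *closed* if each of its nodes has fewer than $k$ neighbors outside it. A graph is *$k$-robust* if it has no two disjoint closed sets.

Both properties require the minimum degree $\delta$ to be at least $k$. We ask for which parameters this local condition already gives $k$-robustness.

### D. Application of Robustness to Consensus

Suppose that each benign node has at most $f$ adversarial neighbors. In a $(2f+1)$-robust graph, the benign nodes can reach consensus by a rule that uses only local information. High connectivity does not suffice for this rule [4]. Results for growing $k$ allow $f$ to grow with the network.

### E. Related Work

For the general model and fixed $k$, Zhao, Yağan and Gligor [1] find the exact probability of $k$-connectivity when $\mathbb E X_n=\Omega(\sqrt{\ln n})$ and
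$$\mathrm{Var}\,X_n=o\Big(\frac{(\mathbb EX_n)^2}{n(\ln n)^2}\Big).\tag{1}$$
Under (1) and $\mathbb EX_n=\Omega((\ln n)^3)$, they prove a zero–one law for $k$-robustness. They prove the same law for the binomial model with $P_n=\Omega(n(\ln n)^5)$, and they pose the exact probability of $k$-robustness as future work.

For the uniform model, the exact probability of $k$-connectivity is known for fixed $k$ and all $K_n\ge2$; see [5]–[7]. Rybarczyk [8] obtains $k$-connectivity thresholds for the binomial model by coupling.

For a fixed number of size classes and $P_n=\Omega(n)$, Yağan [3] and Zhao [9] prove zero–one laws for connectivity, and Eletreby and Yağan [10] prove one for $k$-connectivity. The ratio of the largest size to the smallest is $o(\sqrt n)$ in [9] and $o(\ln n)$ in [10].

Thresholds for $k$-robustness are also known for Erdős–Rényi graphs [4], for inhomogeneous graphs with independent edges [11], and for uniform and binomial graphs in which adjacency requires several common objects [12], [13].

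### F. Contributions and Organization

Put $c^*=1/(2-\ln3)$. Our contributions are as follows.

i) For all pool sizes, all set sizes at least two and $k\le c\ln n$ with $c<c^*$, low degree is with high probability the only obstruction to $k$-robustness.

ii) The constant $c^*$ cannot be increased.

iii) In the range of i), we determine the asymptotically exact probability of $k$-robustness, which answers the question of [1].

iv) For unrestricted set sizes, $\min\{n,P\}\to\infty$ and $k\le\frac16\ln\min\{n,P\}$, $k$-connectivity implies $k$-robustness with high probability.

Section II states the results, and Section III collects auxiliary lemmas. Sections IV and V prove the theorems, and Section VI proves the lemmas. Section VII concludes.

## II. The Results

Throughout, $\ell=\ln n$, and $k$ is a positive integer that may depend on $n$. We abbreviate "with probability $1-o(1)$" to *whp*. Implied constants may depend on fixed constants such as $c$, but never on $P$, $\mathbf x$ or $k$.

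### A. $k$-Robustness and Minimum Node Degree

**Theorem 1.** *Fix $c<c^*$. If $2\le x_v\le P$ for all $v$, and $k\le c\ln n$, then*
$$\mathbb P\big[G(n,P,\mathbf x)\text{ has }\delta\ge k\text{ but is not $k$-robust}\big]=O(\ell^{-2}).$$
*Hence, with probability $1-O(1/\ell)$, $k$-robustness, $k$-connectivity and $\delta\ge k$ are equivalent for all $k\le c\ln n$.*

**Theorem 2.** *Fix $c>c^*$ and let $k=\lfloor c\ln n\rfloor$. There is a sequence $P_n$ such that whp $G_u(n,P_n,2)$ has $\delta\ge k$ and is not $k$-robust.*

### B. Asymptotically Exact Probabilities for $k$-Robustness

Let $p(s,t)=1-\binom{P-s}{t}/\binom Pt$ be the probability that a random $t$-set meets a fixed $s$-set. The degree of $v$ is a sum of independent Bernoulli variables with means $p(x_v,x_w)$, $w\ne v$. Let $\pi_v$ be the probability that this sum is less than $k$.

**Theorem 3.** *Under the conditions of Theorem 1,*
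$$\mathbb P[G(n,P,\mathbf x)\text{ is $k$-robust}]=\prod_{v\in V}(1-\pi_v)+O(\ell^{-2}).$$

For random sizes, put $\psi_k(\lambda)=e^{-\lambda}\sum_{j<k}\lambda^j/j!$.

**Theorem 4.** *Fix $c<c^*$ and let $k\le c\ln n$. If $n\,\mathbb P[X_n\le1]\to0$ and*
$$\mathrm{Var}\,X_n=o\Big(\frac{n(\mathbb EX_n)^2}{(\ln n)^2}\Big),\tag{2}$$
*then*
$$\mathbb P[G(n,P_n,\mathcal D_n)\text{ is $k$-robust}]=\exp\Big(-n\,\mathbb E\,\psi_k\Big(\frac{nX_n\,\mathbb EX_n}{P_n}\Big)\Big)+o(1).$$

By Theorem 1, both formulas also hold for $k$-connectivity and for the event $\delta\ge k$.

**Corollary 1.** *Let $k$ be fixed, and suppose that*
$$\frac{(\mathbb EX_n)^2}{P_n}=\frac{\ln n+(k-1)\ln\ln n+\alpha_n}{n},\qquad\alpha_n\to\alpha^*\in\mathbb R.$$
*The probability of $k$-robustness tends to $\exp(-e^{-\alpha^*}/(k-1)!)$ in each of the following models:*

*(a) the general model with $\mathbb EX_n\ge2$ and (1), which includes the uniform model with $K_n\ge2$;*

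*(b) the binomial model with $P_n=\omega(n(\ln n)^3)$.*

### C. $k$-Robustness with Unrestricted Set Sizes

**Theorem 5.** *Let $N=\min\{n,P\}\to\infty$, and let $\mathbf x$ be arbitrary. With probability $1-O(1/\ln N)$, for all $k\le\frac16\ln N$, the graph $G(n,P,\mathbf x)$ is $k$-robust if and only if it is $k$-connected.*

### D. A Discussion of Parameter Conditions

Theorems 1 and 3 have no moment condition. Condition (2) serves only to simplify the formula, and it is weaker than (1) by a factor $n^2$.

The bound $x_v\ge2$ in Theorem 1 cannot be dropped. If all sizes are $1$ and $P=\lfloor\sqrt n\rfloor$, the graph is whp a disjoint union of cliques, each with about $\sqrt n$ nodes.

Theorem 5 can fail for a bounded pool. Take $P=6$, six nodes of size $2$, and $n-6$ nodes of size $1$. With a fixed positive probability the six pairs are $\{1,2\},\{2,3\},\dots,\{6,1\}$, and the graph is then $2$-connected. However, the nodes with $S_v\subseteq\{1,2,3\}$ and those with $S_v\subseteq\{4,5,6\}$ form disjoint closed sets for $k=2$.

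## III. Auxiliary Lemmas

In Lemmas 3 and 4, all sizes are at least two, $n$ is large, and $k\le1.11\ell$. Note that $c^*<1.11$.

### A. Basic Tools

**Lemma 1.** *(a) $k$-robustness implies $k$-connectivity, which implies $\delta\ge k$.*

*(b) If $u$ and $v$ lie in disjoint closed sets, they have at most $2k-2$ common neighbors.*

*(c) Each component of the subgraph induced by a closed set is closed. If $\delta\ge k$, it has at least two nodes.*

Part (a) is [1, Lemma 1]. For (b), each common neighbor lies outside at least one of the two sets. Part (c) follows from the definition.

For $A\subseteq V$, write $x(A)=\sum_{v\in A}x_v$. Let $Z(t)$ be the number of nodes whose sets meet a fixed $t$-set, and put $F(t)=\mathbb P[Z(t)<k]$.

**Lemma 2.** *(a) $\frac12\min\{1,st/P\}\le1-e^{-st/P}\le p(s,t)\le st/P$.*

*(b) Let $W$ be a sum of independent $[0,1]$-valued variables, or the sum of a sample without replacement from numbers in $[0,1]$. For $t>0$ and $0<\eta\le1$,*
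$$\mathbb P[W\le\mathbb EW-t]\le e^{-t^2/(2\mathbb EW)},\qquad\mathbb P[W\ge(1+\eta)\mathbb EW+t]\le e^{-\eta t/2}.$$
*In particular, $\mathbb EW\ge10\ell$ implies $\mathbb P[W\le1.11\ell]\le n^{-3}$.*

*(c) Fix $A\subseteq V$ and disjoint object sets $T_1,\dots,T_j$. Let $E_i$ be the event that $T_i$ meets $S_w$ for fewer than $k$ nodes $w\notin A$. Then $\mathbb P[\bigcap_i E_i]\le\prod_i\mathbb P[E_i]$.*

*(d) The set $S_v$ can be generated so that it contains independent uniform subsets of any prescribed sizes with sum at most $x_v$.*

*(e) If $t\,x(A)\le P/2$, a fixed $t$-set meets $S_w$ for fewer than $k$ nodes $w\notin A$ with probability at most $2F(t)$. If $v\in A$ and $x_v\,x(A)\le P/2$, then $v$ has fewer than $k$ neighbors outside $A$ with probability at most $2\pi_v$.*

Part (a) is elementary, and (b) consists of standard Chernoff bounds [14]. Part (c) holds because the indicators of $o\in S_w$ are negatively associated [15], and the $E_i$ are decreasing events in disjoint groups of these indicators. For (d), take the union of the subsets and fill it up with uniformly chosen objects, as in the monotone coupling of [16]. For (e), with probability at least $1/2$ no node of $A$ (respectively, of $A\setminus\{v\}$) meets the set in question, independently of the nodes outside $A$.

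### B. Lemmas on Node Degrees

Put $\Lambda=\sum_v\pi_v$.

**Lemma 3.** *If $\Lambda>\ell^3$, then $\mathbb P[\delta\ge k]=O(\ell^{-2})$.*

The next lemma chooses a reference size $x$. A set of this size is still unlikely to have few neighbors after it loses one object.

**Lemma 4.** *Fix $0<\epsilon\le1/100$. Let $x$ be the least integer in $[2,P]$ with $F(x)\le n^{\epsilon-1}$; it exists because $F(P)=0$. Call $v$* small *if $x_v<x$. Then:*

*(a) there are at most $\Lambda n^{1-\epsilon}$ small nodes;*

*(b) $F(x-1)\le\exp\big(-\max\{\ell,\mathbb EZ(x)/2\}/100\big)$;*

*(c) if a small node exists, then $\mathbb EZ(x)\le200\ell$.*

### C. A Lemma on Large Sets

Let $x\ge2$ be an integer. Let $R_1,\dots,R_m$ be independent uniform subsets of the pool, called *pieces*, with prescribed sizes $y_i\in[x,2x)$. Put
$$Y=\sum_iy_i,\qquad d=Y/P,\qquad\nu=xd.$$
For $I\subseteq\{1,\dots,m\}$, let $D_I(o)$ count the $i\in I$ with $o\in R_i$. Call $I$ *$\beta$-closed* if $|I|\ge\nu^{-8}m$ and all but at most $\nu^{-9}m$ indices $i\in I$ satisfy
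$$\sum_{o\in R_i}D_{I^c}(o)\le\beta\nu.\tag{3}$$

**Lemma 5.** *Fix $0<\beta<1/3$. If $\nu$ and $P$ are sufficiently large, two disjoint $\beta$-closed sets exist with probability at most $O(\nu^{-2})+e^{-m/800}$.*

The value $1/3$ in this lemma is what determines $c^*$.

## IV. The Proof of Theorem 1

We first set aside the nodes with very large sets. A count of spanning trees then shows that every closed set is large; this device goes back to Erdős and Rényi and is used for key graphs in [17]. Finally, we cut the object sets into pieces and apply Lemma 5.

Let $h(t)=1-t+t\ln t$. Since $3h(1/3)=1/c^*$, we can fix $\beta>0$ and $0<\epsilon\le1/100$ with
$$\beta+2\epsilon<\tfrac13,\qquad c\,h(\beta)/\beta\le1-3\epsilon.\tag{4}$$
By Lemma 3, we may assume $\Lambda\le\ell^3$. Take $x$ from Lemma 4, so that $o(n)$ nodes are small.

Call an event *likely* if it fails with probability $O(\ell^{-2})$. Suppose that $\delta\ge k$ and that $A$ and $B$ are disjoint closed sets. We derive a contradiction on the intersection of a bounded number of likely events.

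### A. Nodes with Large Sets

Put $\theta=\ell^{-1/4}$. Call $v$ *big* if $xx_v/P\ge n^{-1/4}$, and a *hub* if $xx_v/P\ge\theta$. Every hub is big.

Fix the sets of two big nodes. By Lemma 2(d), the set of any other node that is not small contains two independent $\lfloor x/2\rfloor$-sets. That node is therefore a common neighbor with probability at least $n^{-1/2}/36$. By Lemma 2(b), it is likely that every two big nodes have at least $2k$ common neighbors. By Lemma 1(b), we may assume that
$$A\text{ contains no big node.}\tag{5}$$

Suppose there are at least $\ell^2$ hubs. Then $\mathbb EZ(x)\ge\ell^2\theta/2>200\ell$, so no node is small. Every node has at least $(\ell^2-1)\theta/2$ hub neighbors in expectation. It is thus likely that every node has $k$ hub neighbors, which is impossible for a node of $A$ by (5).

From now on there are fewer than $\ell^2$ hubs. Let $M$ be the sum of $x_v$ over the non-hubs, and put
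$$\mu=xM/P,\qquad L=\ell+\mu,\qquad\sigma=L^{-7}.$$
At least $n/2$ nodes are neither small nor hubs, so
$$M\ge nx/2,\qquad x^2/P\le2\mu/n.\tag{6}$$
Lemma 2(a) gives $\mathbb EZ(x)\ge\mu/2$. By Lemma 4(c), small nodes exist only if $L=O(\ell)$. Hence Lemma 4 yields
$$F(x-1)\le e^{-\Omega(L)},\qquad\#\{\text{small nodes}\}\le ne^{-\Omega(L)},\qquad\sum_{v\text{ small}}x_v\le Me^{-\Omega(L)}.\tag{7}$$

### B. Closed Sets without Hubs Are Large

**Claim 1.** *It is likely that no connected closed set $C$ of at least two non-hubs has $x(C)\le\sigma M$.*

*Proof.* Put $b_v=\lfloor x_v/x\rfloor$ and $\rho=2F(x-1)$. Fix a set $C$ of non-hubs with $x(C)\le\sigma M$, and a tree on $C$ with root $r$. Expose the sets of the nodes of $C$, parents before children.

Let $v$ have parent $u$. We bound the event $S_u\cap S_v\ne\emptyset$ by summing over $o\in S_u$ the events $o\in S_v$, whose probabilities add up to $x_ux_v/P$. Given $o\in S_v$, draw the other objects of $S_v$ one at a time, and group the first $b_v(x-1)$ of them into $b_v$ blocks of size $x-1$.

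Call a block *clean* if it avoids the sets of all earlier nodes. Given the past, a block fails to be clean with probability at most $x\sigma M/(P-x_v)\le2\sigma\mu$. So if $v$ has $j_v$ clean blocks, the conditional expectation of $\rho^{j_v}$ is at most $\zeta^{b_v}$, where
$$\zeta=\rho+2\sigma\mu=O(L^{-6}).$$

The clean blocks and $S_r$ are pairwise disjoint. If $C$ is closed, each of them meets the sets of fewer than $k$ nodes outside $C$. By Lemma 2(c) and (e), this has conditional probability at most $\phi_r\prod_{v\ne r}\rho^{j_v}$, where
$$\phi_r=2\pi_r\quad\text{if }b_r\le1,\qquad\phi_r=(2n^{\epsilon-1})^{b_r}\quad\text{if }b_r\ge2.$$
In the second case we used $b_r$ disjoint $x$-subsets of $S_r$.

Let $c_v$ be the number of children of $v$. By (6) and $x_v\le(b_v+1)x$, the probability that the tree is present and $C$ is closed is at most
$$\phi_r\prod_{v\in C}(b_v+1)^{c_v}\prod_{v\ne r}\frac{2\mu}n(b_v+1)\zeta^{b_v}.$$

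There are at most $4^s$ ordered rooted trees on $s$ unlabeled nodes. Each labeled rooted tree has $\prod_v c_v!$ orderings, and $(b+1)^j/j!\le e^{b+1}$. Summing over all $C$ and all rooted trees therefore gives at most
$$\sum_{s\ge2}4^s\Big(\sum_re^{b_r+1}\phi_r\Big)\Big(\frac{2\mu}n\sum_ve^{2b_v+1}\zeta^{b_v}\Big)^{s-1}.$$
The first bracket is $O(\Lambda+1)=O(\ell^3)$. Only small nodes have $b_v=0$, so the second bracket is $O(L^{-5})$ by (7). The total is $O(\ell^{-2})$. ∎

By Claim 1 and Lemma 1(c), we may assume that
$$x(C)>\sigma M\quad\text{for every closed set $C$ without hubs.}\tag{8}$$

Write $Z(x)=Z_H+Z_O$, where $Z_H$ counts hubs and $Z_O$ counts the other nodes. These variables are independent. A Bernoulli variable with mean $p\le\theta$ is stochastically dominated by a Poisson variable with mean $p/(1-\theta)$. Hence $Z_O$ is dominated by a Poisson variable with mean $\mu/(1-\theta)$.

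### C. The Case $\mu\le\epsilon\ell$

Here $\mathbb P[Z_O=0]\ge n^{-2\epsilon}$, so $\mathbb P[Z_H<k]\le n^{2\epsilon}F(x)\le n^{-1/2}$. By Markov's inequality and (7), it is likely that the non-hubs with fewer than $k$ hub neighbors have total size at most
$$(n^{-1/4}+e^{-\Omega(L)})M<\sigma M.$$
By (5), all nodes of $A$ are of this kind. This contradicts (8).

### D. The Case $\mu>\epsilon\ell$

For each node $v$ that is neither small nor a hub, write $x_v$ as a sum of $b_v$ integers in $[x,2x)$. By Lemma 2(d), generate $S_v$ so that it contains independent pieces of these sizes. We say that $v$ *owns* these pieces.

In the notation of Lemma 5, we have $m\ge n/2$, $Y\sim M$ and $\nu\sim\mu=\Theta(L)$. Also $P\ge4/\theta\to\infty$, since a non-hub exists. As $xm\le M\le3xm$, a node $v$ owns at most
$$\frac{x_v}x\le\frac{xx_v}P\cdot\frac{3m}\mu\tag{9}$$
pieces.

Let $I_A$ and $I_B$ index the pieces owned by nodes of $A$ and of $B$. We show that, on likely events, both are $(\beta+2\epsilon)$-closed. By (4) and Lemma 5, this completes the proof.

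*1) Both index sets are large.* If $C\in\{A,B\}$ has no hub, then (7) and (8) give $|I_C|\ge\sigma m/3\ge\nu^{-8}m$.

Now fix a hub $w$ and a set $W$ of fewer than $k$ non-hubs. By (9), the nodes of $W$ own $O(\theta m)\le m/2$ pieces. Given $S_w$, each remaining piece meets it independently with probability at least $\theta/2$. So at least $\theta m/8$ of them do, except with probability $e^{-\theta m/32}$.

It is likely that this holds for all choices of $(w,W)$, since there are at most $n^{k+1}$. If $B$ contains a hub $w$, take $W$ to be its non-hub neighbors outside $B$. Then $|I_B|\ge\theta m/8\ge\nu^{-8}m$.

*2) If $\beta\mu<k$, then $B$ contains at most $\sqrt\ell$ hubs.* In this case $\mu=\Theta(\ell)$. Fix $j=\lceil\sqrt\ell\rceil$ hubs, and count the pieces that avoid all their sets. The mean of this count is at most $me^{-j\theta}$.

Two pieces intersect with probability $O(\ell/n)$, by (6). For disjoint pieces we apply Lemma 2(c) with $k=1$. It follows that the variance of the count is $O(m^2\ell/n)$. There are at most $\ell^{2j}=n^{o(1)}$ choices of the hubs. By Chebyshev's inequality, it is likely that for every choice the count is at most $m(e^{-j\theta}+n^{-1/4})$.

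If $B$ contained $j$ hubs, at most $jk$ nodes of $A$ would be adjacent to any of them. By (5) and (9), we would have
$$|I_A|\le m\big(e^{-j\theta}+n^{-1/4}+3jkn^{-1/4}/\mu\big)<\nu^{-8}m,$$
contrary to Step 1.

*3) Few pieces are exceptional.* Call a piece *poor* if it meets the sets of fewer than $k-\beta\mu$ hubs. Poor pieces can exist only if $\beta\mu<k$. In that case, Poisson domination, Stirling's formula and (4) give
$$\mathbb P[Z_O\le\beta\mu]\ge e^{-\mu h(\beta)-o(\ell)}\ge n^{2\epsilon-1}.$$
A given piece is therefore poor with probability at most
$$\mathbb P[Z_H<k-\beta\mu]\le n^{1-2\epsilon}F(x)\le n^{-\epsilon}=e^{-\Omega(L)}.$$

For a piece $R_i$ owned by $v$ and another owner $w$, let $Q_{iw}$ be the sum of $|R_i\cap R_{i'}|$ over the pieces $R_{i'}$ of $w$. Define the *excess* of $R_i$ to be
$$\Delta_i=\sum_{w\ne v}(Q_{iw}-1)_+.$$
Given $R_i$, the variables $Q_{iw}$ are independent. Their means $\lambda_w=y_ix_w/P$ are at most $2\theta$ and have sum at most $2\mu$.

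A uniform subset contains several given objects with probability at most the product of the individual probabilities. Hence $\mathbb P[Q_{iw}\ge t]\le\lambda_w^t/t!$, and
$$\mathbb E\,2^{(Q_{iw}-1)_+}=1+\sum_{t\ge2}2^{t-2}\,\mathbb P[Q_{iw}\ge t]\le1+\lambda_w^2.$$
Thus $\mathbb P[\Delta_i>\epsilon\mu]\le2^{-\epsilon\mu}e^{4\theta\mu}=e^{-\Omega(L)}$.

Call a piece *exceptional* if it is poor or its excess exceeds $\epsilon\mu$. By Markov's inequality, it is likely that at most $\nu^{-9}m$ pieces are exceptional.

*4) The other pieces satisfy (3).* Let $C\in\{A,B\}$, and let $v\in C$ own a piece $R_i$ that is not exceptional. Then $v$ has at least $k-\beta\mu-\sqrt\ell$ hub neighbors outside $C$. This follows from (5) and Step 2 if $\beta\mu<k$, and it is trivial otherwise.

Since $C$ is closed, $v$ has at most $\beta\mu+\sqrt\ell$ other neighbors outside $C$. Therefore
$$\sum_{o\in R_i}D_{I_C^c}(o)=\sum_{w\notin C}Q_{iw}\le\beta\mu+\sqrt\ell+\Delta_i\le(\beta+2\epsilon)\nu.$$

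This proves the first assertion of Theorem 1. The second follows from Lemma 1(a) and a union bound over $k$. ∎

## V. Establishing Theorems 2–5

### A. The Proof of Theorem 2

Since $3c\,h(1/3)>1$, we can choose $a\in(c,3c)$ with $a\,h(c/a)>1$. Put $P=\lceil4n/(a\ell)\rceil$. Each degree is binomial with mean $(a+o(1))\ell$. By the Chernoff bound, it is below $k$ with probability at most $n^{-ah(c/a)+o(1)}=o(1/n)$. So $\delta\ge k$ whp.

View the nodes as the edges of a random multigraph on the pool, whose mean degree is $d=2n/P\sim a\ell/2$. Fix $0<\epsilon<1/10$ with $(\frac23+4\epsilon)a/2<c$, and fix a set $T$ of $\lfloor2P/3\rfloor$ objects.

Call an object *balanced* if its numbers of edges into $T$ and into $T^c$ are within $\epsilon d$ of $2d/3$ and $d/3$, respectively. An object is unbalanced with probability $n^{-\Omega(1)}$. Thus whp some set $W$ of $w=\lfloor P/\ell\rfloor$ objects contains all the unbalanced ones.

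We enlarge $W$ by a standard pruning argument (compare [18]): while some object outside $W$ has more than $\epsilon d$ edges into $W$, add it. If $W$ reaches size $2w$, it spans at least $t=\lceil\epsilon dw\rceil$ edges. A set with this property exists with probability at most
$$\binom P{2w}\binom nt\Big(\frac{2w}P\Big)^{2t}\le\big(O(\ell)\big)^{2w}\big(O(1/\ell)\big)^{t}=o(1).$$
So whp the process stops with $|W|<2w$.

Let $A$ consist of the edges with both ends in $T\setminus W$, and let $B$ consist of the other edges avoiding $W$. Every object of $T\setminus W$ lies in edges of both kinds, so $A$ and $B$ are nonempty.

An edge of $A$ meets at most $2(\frac13+2\epsilon)d$ edges outside $A$. An edge of $B$ has at most one end in $T$, so it meets at most $(\frac23+3\epsilon)d$ edges outside $B$. Both bounds are below $k$ for large $n$. Hence $A$ and $B$ are disjoint closed sets. ∎

### B. The Proof of Theorem 3

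By Theorem 1, it suffices to prove the formula for $\mathbb P[\delta\ge k]$. If $\Lambda>\ell^3$, both this probability and the product are $O(\ell^{-2})$. So assume $\Lambda\le\ell^3$, and take $x$ from Lemma 4 with $\epsilon=1/100$.

At a cost of $O(n^{-1/2})$, we need only consider the degrees of the nodes in $V_0=\{v:\pi_v\ge n^{-3/2}\}$. A node $v\in V_0$ has mean degree at most $10\ell$. Since $o(n)$ nodes are small, this gives $xx_v/P=O(\ell/n)$.

If $x_v\ge2x$, Lemma 2(c) and (e) would give $\pi_v\le(2F(x))^2<n^{-3/2}$. Hence $x_v<2x$ on $V_0$. Consequently, there is $\xi=O(\ell/n)$ with $x_ux_v/P\le\xi$ for all $u,v\in V_0$, including $u=v$.

Put $\rho_v=1$ if $v$ is small, and $\rho_v=2F(x-1)$ otherwise. By Lemma 4,
$$\Gamma:=\sum_{v\in V_0}(\rho_v+\xi)=O(\ell^3n^{0.99}).$$
For distinct $u,v\in V_0$, we have
$$\mathbb P\big[u,v\text{ are adjacent and each has fewer than $k$ neighbors outside }\{u,v\}\big]\le2\xi\pi_u(\rho_v+\xi).\tag{10}$$
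Indeed, $|S_u\cap S_v|=1$ has probability at most $\xi$, and in that case we apply Lemma 2(c) and (e) to $S_u$ and $S_v\setminus S_u$. A larger intersection has probability at most $\xi^2$, and then we keep only the condition on $u$.

Let $I_v$ indicate that $v$ has degree below $k$, and put $f_v=\mathbb E[I_v\mid(S_w)_{w\ne v}]$. The same argument, applied to two independent copies of $S_v$, gives
$$\mathbb Ef_v^2\le\pi_v^2+\xi\pi_v(\rho_v+\xi).\tag{11}$$
The term $\pi_v^2$ accounts for the case in which the copies are disjoint.

Order $V_0$ and put $J_v=\prod_{u\in V_0,\,u<v}(1-I_u)$. Telescoping gives
$$\Big|\mathbb E\prod_{v\in V_0}(1-I_v)-\prod_{v\in V_0}(1-\pi_v)\Big|\le\sum_{v\in V_0}\big|\mathbb E[(I_v-\pi_v)J_v]\big|.$$
As in the Chen–Stein method, we compare $J_v$ with a variable $J'_v$ defined in the same way after deleting $v$ from the graph. Then $|\mathbb E[(I_v-\pi_v)J_v']|\le\sqrt{\mathrm{Var}f_v}$.

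The event $J_v\ne J'_v$ requires a neighbor $u\in V_0$ of $v$ with fewer than $k$ other neighbors. Such a neighbor exists with probability at most $2\xi\Lambda$. By (10), (11) and the Cauchy–Schwarz inequality, the last sum is at most
$$\sqrt{\xi\Lambda\Gamma}+2\xi\Lambda\Gamma+2\xi\Lambda^2=n^{-\Omega(1)}.\qquad∎$$

### C. The Proofs of Theorem 4 and Corollary 1

Put $a=\mathbb EX_n$. By (2) and the inequalities of Chebyshev and Markov, whp
$$\sum_wx_w=na\,(1+o(1/\ell)),\qquad\sum_wx_w^2=o(n^2a^2/\ell^2).$$
Also, whp all sizes are at least two. Fix sizes with these properties, and note that $\max_wx_w=o(na/\ell)$. Put $\lambda_v=nax_v/P_n$.

If $\lambda_v>20\ell$, Lemma 2(a) shows that $v$ has mean degree at least $(20-o(1))\ell$. Then both $\pi_v$ and $\psi_k(\lambda_v)$ are at most $n^{-3}$.

If $\lambda_v\le20\ell$, put $p_w=p(x_v,x_w)$ and $r_w=p_w/(1-p_w)$ for $w\ne v$. Lemma 2(a) gives, uniformly in $v$,
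$$\sum_wr_w=\lambda_v(1+o(1/\ell)),\qquad\sum_wr_w^2=o(\lambda_v^2/\ell^2),\qquad\prod_w(1-p_w)=e^{-\lambda_v+o(1)}.$$
Node $v$ has degree $j$ with probability $e_j(r)\prod_w(1-p_w)$, where $e_j$ is the $j$th elementary symmetric polynomial. Moreover,
$$1-\binom j2\frac{\sum_wr_w^2}{(\sum_wr_w)^2}\le\frac{j!\,e_j(r)}{(\sum_wr_w)^j}\le1.$$
Since $k=O(\ell)$, we obtain $\pi_v=(1+o(1))\psi_k(\lambda_v)$ uniformly.

For numbers $z_v\in[0,1]$, the function $H(t)=\prod_v(1-tz_v)$ satisfies $|tH'(t)|\le1$ on $[0,1]$. This holds because $-tH'(t)$ is the probability that exactly one of a family of independent events, with probabilities $tz_v$, occurs. Take $z_v=\max\{\pi_v,\psi_k(\lambda_v)\}$ over the nodes with $\lambda_v\le20\ell$. The products of $1-\pi_v$ and of $1-\psi_k(\lambda_v)$ over these nodes both lie between $H(1)$ and $H(1-o(1))$. Hence
$$\prod_v(1-\pi_v)=\prod_v(1-\psi_k(\lambda_v))+o(1).$$
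The expectation of the last product over the independent sizes is $(1-\mathbb E\psi_k(\lambda_v))^n=e^{-n\mathbb E\psi_k(\lambda_v)}+o(1)$. Theorem 4 now follows from Theorem 3. ∎

For Corollary 1, put $\lambda=na^2/P_n$, so that $n\psi_k(\lambda)\to e^{-\alpha^*}/(k-1)!$.

In case (a), Chebyshev's inequality gives $X_n=a(1+o(1/\ell))$ except with probability $o(1/n)$. Hence Theorem 4 applies, and $n\mathbb E\psi_k(naX_n/P_n)=n\psi_k(\lambda)+o(1)$.

In case (b), we have $a=\omega(\ell^2)$ and $np_n=\lambda/a=o(1/\ell)$, so Theorem 4 applies again. Here $naX_n/P_n=np_nX_n$, and
$$\mathbb Ee^{-np_nX_n}=\big(1-p_n(1-e^{-np_n})\big)^{P_n}=e^{-\lambda+o(1)}.$$
Tilting the law of $X_n$ by $e^{-np_nX_n}$ gives a binomial law with mean $(1+o(1))a\to\infty$. Its $j$th moment is $(1+o(1))a^j$ for fixed $j$. Thus $\mathbb E\psi_k(np_nX_n)\sim\psi_k(\lambda)$. ∎

### D. The Proof of Theorem 5

If some set is empty, neither property holds. Otherwise let $V_2=\{v:x_v\ge2\}$, and call the other nodes *singletons*. If we delete the neighbors in $V_2$ of a node $v$, the component of $v$ consists of $v$ and its singleton neighbors.

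*Case $|V_2|\ge N^{1/6}$.* Since $|V_2|>k$, the observation above shows that in a $k$-connected graph every node has at least $k$ neighbors in $V_2$. Every closed set then meets $V_2$, and the intersection is closed in the subgraph induced by $V_2$. This subgraph has minimum degree at least $k$, and $k\le\ln|V_2|$. Applying Theorem 1 to it with $c=1$ finishes this case.

*Case $|V_2|<N^{1/6}$.* There are at least $n/2$ singletons. Except with probability $1/P$, two of them hold different objects. Then $k$-connectivity forces every singleton to have at least $k$ neighbors in $V_2$.

Call $v\in V_2$ *large* if $x_v\ge PN^{-2/5}$. By Lemma 2(b), except with probability $e^{-\Omega(N^{1/5})}$, every two large nodes share at least $\frac12PN^{-4/5}$ objects and have at least $2k$ common singleton neighbors.

Fix $k$ and expose the sets of the large nodes. Let $\phi$ be the fraction of objects held by fewer than $k$ large nodes. The other nodes of $V_2$ together hold at most a fraction $N^{-7/30}$ of the pool.

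If $\phi>2N^{-7/30}$, then except with probability $e^{-\Omega(\sqrt N)}$ some singleton has fewer than $k$ neighbors in $V_2$. The graph is then not $k$-connected.

If $\phi\le2N^{-7/30}$, then except with probability $|V_2|\phi\le2N^{-1/15}$, every node of $V_2$ that is not large has at least $k$ large neighbors. If the graph is $k$-connected, every closed set contains a node of $V_2$, and hence a large node. Lemma 1(b) then gives $k$-robustness.

A union bound over $k$ completes the proof. ∎

## VI. Establishing Lemmas in Section III

### A. The Proof of Lemma 3

If $x_u\le x_v$, then $\pi_u\ge\pi_v$. Among the $\lceil n/2\rceil$ nodes of smallest size, let $V_1$ consist of those with $\pi_v>n^{-3}$. Then $\Lambda_1:=\sum_{v\in V_1}\pi_v\ge\Lambda/2-1$.

Each $u\in V_1$ has mean degree at most $10\ell$. Comparing with the $\lfloor n/2\rfloor$ nodes of largest size gives $p:=p(x_u,x_v)=O(\ell/n)$ for distinct $u,v\in V_1$.

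The probability that $u$ has fewer than $k$ neighbors outside $\{u,v\}$ is at most $\pi_u/(1-p)$, and likewise for $v$. We use Lemma 2(c) when $S_u$ and $S_v$ are disjoint, and otherwise keep only the condition on $u$. Both degrees are thus below $k$ with probability at most $(\pi_u\pi_v+p\pi_u)/(1-p)$.

So the number of nodes of $V_1$ with degree below $k$ has mean $\Lambda_1$ and variance $O(\ell\Lambda_1+\ell\Lambda_1^2/n)$. Chebyshev's inequality gives the lemma. ∎

### B. The Proof of Lemma 4

If $v$ is small, then $x>2$ and $\pi_v\ge F(x_v)\ge F(x-1)>n^{\epsilon-1}$. This proves (a), and it shows that (b) implies (c).

Put $z=\mathbb EZ(x-1)$. An $x$-set is a union of two $(x-1)$-sets, so $\mathbb EZ(x)\le2z$. If $z\ge1.3\ell$, then Lemma 2(b) and $k\le1.11\ell$ give $F(x-1)\le e^{-z/100}$, which proves (b). It remains to show that $F(x-1)\le n^{-0.013}$ when $z<1.3\ell$.

Put $p_w=1-q_w=p(x-1,x_w)$. Since $p_w\ge(x-1)/P$ for all $w$, we have $P-x+1\ge n/(2\ell)$. Also $p_w\ge x_w/(P-x+2)$. Let $W=\{w:q_w\ge n^{-1/2}\}$. For $w\in W$,
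$$1-p(x,x_w)=q_w\Big(1-\frac{x_w}{P-x+1}\Big)\ge q_w\Big(q_w-\frac{2\ell p_w}n\Big)\ge q_w^2\Big(1-\frac{2\ell p_w}{\sqrt n}\Big)=:\tilde q_w.$$

The number $j$ of nodes outside $W$ is at most $2\ell$. Let $Q$ and $\tilde Q$ be the product laws on $\{0,1\}^W$ in which coordinate $w$ is zero with probability $q_w$ and $\tilde q_w$, respectively. Let $E$ be the event of having fewer than $k-j$ ones. Then
$$F(x-1)\le Q(E)+jn^{-1/2},\qquad\tilde Q(E)\le F(x)\le n^{-0.99}.$$

By the Cauchy–Schwarz inequality,
$$Q(E)^2\le\tilde Q(E)\prod_{w\in W}\Big(\frac{q_w^2}{\tilde q_w}+\frac{p_w^2}{1-\tilde q_w}\Big).$$
We have $1-\tilde q_w\ge p_w(2-p_w)$, and $1+p/(2-p)\le2^p$ for $p\in[0,1]$. So the factor indexed by $w$ is at most $(1-2\ell p_w/\sqrt n)^{-1}2^{p_w}$. The product is at most $(1+o(1))2^{1.3\ell}\le n^{0.91}$. Hence $Q(E)\le n^{-0.04}$, which suffices. ∎

### C. The Proof of Lemma 5

Let $D(o)$ count all pieces containing $o$. For large $x$ we take a union bound over sets of pieces. For small $x$ we take one over functions on the pool.

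*1) The case $x\ge\nu^{1/3}$.* Put $\tau=20\max\{1,d\}$. Since $(D-\tau)_+\le D(D-1)/\tau$, the sum $\sum_o(D(o)-\tau)_+$ has mean at most $Pd^2/\tau\le Y/20$. Changing one piece changes it by at most $2x$. By the bounded differences inequality [19], it is at most $Y/10$ except with probability $e^{-m/800}$.

One of two disjoint sets, say $I$, has $\sum_{i\in I}y_i\le Y/2$. On the event just described, the function $f=\min\{D_{I^c},\tau\}$ satisfies $\sum_of(o)\ge0.4Y$.

Now fix $I$ with $|I|=s\ge\nu^{-8}m$, and condition on any outcome of the other pieces with $\sum_of(o)\ge0.4Y$. The sums $\sum_{o\in R_i}f(o)$, $i\in I$, are independent and have means at least $0.4\nu$. By Lemma 2(b), each is at most $\beta\nu$ with probability $e^{-\Omega(\nu/\tau)}\le e^{-\Omega(\nu^{1/3})}$.

If $I$ is $\beta$-closed, this happens for at least $s/2$ indices. Summing over $I$ and over the choice of these indices gives at most
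$$\sum_{s\ge1}(2e\nu^8)^se^{-\Omega(s\nu^{1/3})}=O(\nu^{-2}).$$

*2) Three estimates for $x<\nu^{1/3}$.* Now $d>\nu^{2/3}$. Put $\eta=1/\lceil\nu^{1/20}\rceil$. For numbers $z_i$ indexed by the pieces, write $\langle z_i\rangle=Y^{-1}\sum_iy_iz_i$. For a function $g$ on the pool, let $\bar g$ and $\mathrm{Var}\,g$ be its mean and variance at a uniform object, and let $g_i$ be its average over $R_i$. Each of the following holds with probability $1-O(\nu^{-2})$.

(i) Call $o$ *typical* if $|D(o)-d|\le\eta d$. At most $\nu^{-9}m$ pieces contain an atypical object.

Indeed, a given piece does so with probability at most $2x\,e^{-\Omega(\eta^2d)}$, by Lemma 2(b). Markov's inequality gives (i).

(ii) Every function $g$ with values in $\{0,\eta,2\eta,\dots,1\}$ and $\bar g\ge\nu^{-9}$ satisfies
$$\langle(g_i-\bar g)^2\rangle\le(1+\eta)\frac{\mathrm{Var}\,g}x+\eta\bar g.$$

To see this, put $j=P\bar g/\eta$, a positive integer. At most $\binom{P+j-1}j\le(2e\nu^9)^j$ of these functions have a given $j$. For each of them, $\mathbb E(g_i-\bar g)^2\le\mathrm{Var}\,g/x$. Lemma 2(b), applied to $\sum_i\frac{y_i}{2x}(g_i-\bar g)^2$, bounds the failure probability by
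$$\exp\big(-\eta^3jd/(4x)\big)\le e^{-\Omega(j\nu^{1/6})}.$$
Summing over $g$ gives (ii).

(iii) Let $x=2$. For object sets $T_1,T_2$, let $e(T_1,T_2)$ count the pairs $(i,o)$ with $o\in R_i\cap T_1$ and $R_i\setminus\{o\}\subseteq T_2$. For all $T_1,T_2$,
$$\frac{e(T_1,T_2)}Y\le\frac{|T_1||T_2|}{P^2}+O(\eta+1/P).$$

Here the left side has mean at most $|T_1||T_2|/(P(P-1))$, and each piece contributes at most $3$ to the count. By Lemma 2(b), the total failure probability is at most $4^Pe^{-\eta^2Y/6}$, where $Y=P\nu/2$.

Assume (i)–(iii). The rest of the proof is deterministic, and $o(1)$ refers to $\min\{\nu,P\}\to\infty$.

*3) A lower bound on the weight of a $\beta$-closed set.* Let $I$ be $\beta$-closed, and put $\alpha=\langle\mathbf 1_I\rangle\ge\nu^{-8}/2$. For typical $o$, let $g(o)$ be $\min\{1,D_I(o)/d\}$ rounded down to a multiple of $\eta$. For atypical $o$, put $g(o)=0$. By (i) and the definition of $g$,
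$$\alpha-2\eta\le\bar g\le\alpha,\qquad\langle g_i\rangle\le(1+\eta)\bar g.\tag{12}$$

Call $i\in I$ *good* if it satisfies (3) and $R_i$ contains only typical objects. The other indices carry a fraction $O(1/\nu)$ of the weight $\alpha$. For typical $o$ we have $1-g(o)\le2\eta+D_{I^c}(o)/d$. Hence every good $i$ satisfies
$$\sum_{o\in R_i}(1-g(o))\le\beta x+2\eta y_i.\tag{13}$$
It follows that $\gamma:=\langle\mathbf 1_Ig_i\rangle/\alpha\ge1-\beta-o(1)$. By (12), $\bar g\ge\alpha\gamma/(1+\eta)\ge\nu^{-9}$, so (ii) applies to $g$.

Since $g\le D_I/d$, we have $\overline{g^2}\le\alpha\gamma$. With (12), this gives
$$\mathrm{Var}\,g\le\alpha(\gamma-\alpha+4\eta),\qquad\big\langle(\mathbf 1_I-\alpha)(g_i-\bar g)\big\rangle\ge\alpha(\gamma-\alpha-\eta).$$
As in the expander mixing lemma, we now use the Cauchy–Schwarz inequality. Together with (ii), it yields
$$(\gamma-\alpha-\eta)_+^2\le(1-\alpha)\frac{\gamma-\alpha}x+O(\eta).$$
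Thus $\gamma-\alpha\le(1-\alpha)/x+O(\sqrt\eta)$, and therefore
$$(1-\alpha)(1-1/x)\le\beta+o(1).\tag{14}$$
If $x\ge3$, then (14) and $\beta<1/3$ give $\alpha>1/2$. Two such sets cannot be disjoint.

*4) The case $x=2$.* Here (14) gives $\alpha>1/3$. Suppose that $I$ and $I'$ are disjoint $\beta$-closed sets, with functions $g$ and $g'$ as above. Fix $b$ with $2\beta<b<2/3$, and put
$$U=\{o:g(o)\ge1-b/2\},\qquad T=\{o:g(o)\ge1-b\}.$$
Define $U'$ and $T'$ from $g'$ in the same way. Let $u,t,u',t'$ be the sizes of these four sets divided by $P$. Since $g+g'\le1+\eta<2-3b/2$, the sets $U$ and $T'$ are disjoint.

By (13), a good piece of $I$ lies in $T$ and has at most one object outside $U$. At least half of its objects therefore lie in $U$. Since these objects are typical, $u\ge\alpha/2-o(1)>1/7$.

Count the pairs $(i,o)$ with $i\in I$ and $o\in R_i\cap U$. By the definition of $U$ and by (iii),
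$$(1-b/2)\,u\le\frac{e(U,T)}Y+o(1)\le ut+o(1).$$
Hence $t\ge1-b/2-o(1)>2/3$. By symmetry $t'>2/3$, and so $u<1/3$.

Now count the pairs with $i\in I$ and $o\in R_i\cap(T\setminus U)$. If $i$ is good, the other objects of $R_i$ lie in $U$. Therefore
$$(1-b)(t-u)\le\frac{e(T\setminus U,U)}Y+o(1)\le(t-u)\,u+o(1).$$
This is impossible, because $t-u>1/3$ and $1-b-u>2/3-b>0$. ∎

## VII. Conclusion and Future Work

When every node holds at least two objects, the minimum degree whp determines $k$-robustness for all $k\le c\ln n$ with $c<1/(2-\ln3)$, whatever the pool size and the set sizes. This constant is optimal, and the equivalence yields the asymptotically exact probability of $k$-robustness. Two questions remain open here: the best constant when every set has at least $K\ge3$ objects, and the best constant in place of $1/6$ in Theorem 5.
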